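# How Often the Error Rises in the Online Gradient Algorithm with Stochastic Inputs for Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fraction of epochs in which online gradient training increases the error, for learning rates satisfying $1/\eta_{m+1}=1/\eta_m+\beta$. Suppose that the losses are smooth, the updates are almost everywhere nonsingular, and the critical set has measure zero. For almost every initial point, a convergent run with fixed input order is eventually monotone, while a convergent run with reshuffled inputs almost surely raises the error in asymptotically at most half of the epochs. Logistic Pi-Sigma networks of every order attain one half. Without the condition on the critical set, a Pi-Sigma network with a smooth sigmoid can raise its error in every epoch, for most initial weights in a ball.

**Key words:** Pi-Sigma neural network, online gradient algorithm, random reshuffling, monotonicity, sharp bound.

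## 1 Introduction

The Pi-Sigma network (PSN) [7] can be trained by the online gradient method with a fixed input order (OGM-F), or with a new random order in each epoch (OGM-SS, also called random reshuffling). Kang, Xiong, Zhang and Wu [2] extend a convergence theorem from OGM-F to OGM-SS. Part of their theorem, inequality (7) there, asserts that the error never increases from one epoch to the next. In optimization, these algorithms are instead treated as non-descent methods [3, 4]. The best substitute for monotonicity that we know bounds the increase in one epoch by $O(\eta_m^3)$ [3, Lemma 3.2]. This controls the size of the increases but not their number.

Our aim is to find out how much monotonicity is true. We show that a logistic PSN can raise its error in exactly half of the epochs. So the assertion in [2] fails, even for late epochs and small initial learning rates. The convergence statements of [2] are not affected. We also show that one half is the worst case for convergent runs from almost every initial point, provided that the losses are smooth, the updates are almost everywhere nonsingular, and the critical set is null. No convexity or nondegeneracy of the limit is assumed. Under the same conditions OGM-F is eventually monotone, so reshuffling is what destroys eventual monotonicity. A last example shows that the condition on the critical set cannot be dropped.

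Several ingredients have precedents. The order-dependent second-order term of an epoch is analyzed in [1] for strongly convex sums. Reversed epochs are used to cancel its order dependence in [6, 8], and its mean is the implicit regularization of [8]. We need a reversal identity at the first nonvanishing order, however high that is (Lemma 5). Lemma 3(a) follows the approach of saddle avoidance theorems, proved for reshuffling in [5], but it also excludes exceptional minima for rapidly convergent runs. The Łojasiewicz argument for Corollary 1 is a short version of the one in [3].

## 2 PSN and OGM-SS

A PSN with $P$ inputs and $N$ summation nodes has weights $w=(w_1,\dots,w_N)\in\mathbb R^d$, where $d=NP$. Let $g$ be the activation function, and let $\{\xi^j,O^j\}_{j=1}^J$ be the samples, with $\xi^j_P=-1$. Put $g_j(t)=\frac12(O^j-g(t))^2$ and
$$t_j(w)=\prod_{k=1}^N(w_k\cdot\xi^j),\qquad f_j(w)=g_j(t_j(w)),\qquad E=\sum_{j=1}^Jf_j .$$
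An *order* is a permutation $\sigma$ of $\{1,\dots,J\}$, and $\sigma^-$ denotes its reverse. One update and one epoch are the maps
$$T_j^\eta(w)=w-\eta\nabla f_j(w),\qquad \Phi_\sigma^\eta=T^\eta_{\sigma(J)}\circ\dots\circ T^\eta_{\sigma(1)}.$$
Writing $x_m=w^{mJ}$ for the weights at the start of epoch $m$, the algorithm is
$$x_{m+1}=\Phi_{\sigma_m}^{\eta_m}(x_m),\qquad 1/\eta_{m+1}=1/\eta_m+\beta,\qquad \eta_0,\beta>0. \tag{1}$$
In OGM-F all $\sigma_m$ are equal. In OGM-SS they are independent and uniformly distributed. The rates satisfy $\eta_m\sim1/(\beta m)$ and
$$\eta_m/\eta_{m+1}=1+\beta\eta_m,\qquad \sum_{n\ge m}\eta_n^2\le\eta_m^2+\eta_m/\beta. \tag{2}$$
We set
$$G_m=\nabla E(x_m),\qquad \Delta_m=E(x_{m+1})-E(x_m),\qquad U_M=\#\{m<M:\Delta_m>0\}.$$

For smooth $f_j$, Taylor's formula gives
$$\Phi^\eta_\sigma(x)=x-\eta\nabla E(x)+\eta^2v_\sigma(x)+O(\eta^3),\qquad v_\sigma=\sum_{i<l}\nabla^2f_{\sigma(l)}\nabla f_{\sigma(i)}, \tag{3}$$
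where the remainder is $\eta^3$ times a smooth function of $(x,\eta)$. Hence, on a bounded run and for large $m$,
$$\|x_{m+1}-x_m\|\le C\eta_m(\|G_m\|+\eta_m),\qquad \Delta_m\le-\tfrac12\eta_m\|G_m\|^2+C\eta_m^3. \tag{4}$$
Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 The Main Theorems

The first two conditions below are those of [2].

(A1) $g_j$, $g_j'$ and $g_j''$ are bounded on $\mathbb R$.

(A2) The numbers $w_k^i\cdot\xi^j$ stay bounded along the run.

(B1) Each $f_j$ is $C^\infty$, and $\det(I-\eta_m\nabla^2f_j)\ne0$ almost everywhere, for all $j$ and $m$.

(B2) $\mathbb D\subset\mathbb R^d$ is closed, and $\mathbb D_0=\{w\in\mathbb D:\nabla E(w)=0\}$ has Lebesgue measure zero.

Condition (B2) weakens the finiteness of $\mathbb D_0$ assumed in (A3) of [2]. For given smooth $f_j$ and $\beta$, (B1) holds for all but countably many $\eta_0$. Indeed, a point lies in at most $d$ of the sets $\{\det(I-\eta\nabla^2f_j)=0\}$, $\eta>0$, so only countably many of them have positive measure.

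**Theorem 1.** *Let $f_1,\dots,f_J$ be any functions on $\mathbb R^d$ satisfying (B1) and (B2). For almost every $w^0$ the following hold.*

*(i) If OGM-F converges to a point of $\mathbb D$, then $\Delta_m<0$ for all large $m$.*

*(ii) Almost surely on the event that OGM-SS converges to a point of $\mathbb D$,*
$$\limsup_{M\to\infty}U_M/M\le 1/2. \tag{5}$$

**Corollary 1.** *Consider a PSN with real analytic $g$ satisfying (A1), such as the logistic function, and with nonconstant $E$. Then (i) and (ii) hold for almost every $w^0$, with the convergence hypothesis replaced by (A2).*

The constant $1/2$ cannot be lowered.

**Theorem 2.** *Let $g(t)=1/(1+e^{-t})$, $N\ge1$, $J\ge2$ and $\beta,\bar\eta>0$. There are $J$ samples with a common input in $\mathbb R^2$ and targets in $(0,1)$, and a ball $\mathbb B$, with the following properties. For all $\eta_0\le\bar\eta$ and $w^0\in\mathbb B$, every run satisfies (A1) and (A2) and converges to a global minimizer of $E$. For OGM-F, $\Delta_m<0$ for all large $m$. For OGM-SS, almost surely,*
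$$\lim_{M\to\infty}U_M/M=1/2,\qquad \liminf_{m\to\infty}|\Delta_m|/\eta_m^3>0.$$

Without (B2), no bound smaller than $1$ is possible.

**Theorem 3.** *Let $N\ge1$, $\beta,\bar\eta>0$ and $0<\varepsilon<1$. Take $J=2N+2$, $\xi^j=(j,-1)$ and $O^j=j\bmod 2$. There are a ball $\mathbb B$ and a $C^\infty$ activation $g$ with $g'>0$, differing from the logistic function by at most $\varepsilon$ and only on a compact set, with the following property. Fix any $\eta_0\le\bar\eta$ and any sequence of orders. For all $w^0\in\mathbb B$ outside a set of measure at most $\varepsilon|\mathbb B|$, the run satisfies (A1) and (A2), converges, and has*
$$\Delta_m>0\quad\text{for every } m\ge0.$$

## 4 Proof of Theorem 1

We prepare five lemmas. The first is a dichotomy of the classical Perron type.

**Lemma 1.** *Let $A$ be symmetric and $\theta$ real, with $\theta\beta$ not an eigenvalue of $A$. If*
$$y_{m+1}=(I-\eta_mA)y_m+o(\eta_m)(\|y_m\|+\eta_m^\theta),$$
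*then $\|y_m\|/\eta_m^\theta$ tends to $0$ or to $\infty$.*

*Proof.* Put $z_m=y_m/\eta_m^\theta$, $B=\theta\beta I-A$ and $V_m=z_m^TBz_m$. By (2), $z_{m+1}=z_m+\eta_mBz_m+o(\eta_m)(1+\|z_m\|)$. Since $B$ is invertible,
$$V_{m+1}-V_m\ge\eta_m\big(c\|z_m\|^2-o(1)\big),\qquad |V_m|\le C\|z_m\|^2. \tag{6}$$
If $\limsup V_m>0$, then from some index on $V_{m+1}\ge(1+c\eta_m)V_m>0$, and so $\|z_m\|\to\infty$.

Suppose that $\limsup V_m\le0$, and fix $a>0$. For large $m$, $V_m$ rises by at least $ca\eta_m$ whenever $V_m\le-a$, and any single decrease is $o(1)$. Hence $V_m\to0$. If $\|z_m\|\ge a$ for a large $m$, then $\|z_n\|\ge a/2$ on a following stretch of indices whose learning rates sum to at least a constant $\tau(a)>0$. By (6), $V$ rises on this stretch by a fixed positive amount. This cannot happen for arbitrarily large $m$, so $z_m\to0$. ∎

**Lemma 2.** *Let $A$ be symmetric, and let $b_m$ be bounded vectors with $\sum_{m<M}(b_m-\bar b)=O(M^{2/3})$. If*
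$$z_{m+1}=z_m+\eta_m(b_m-Az_m)+O(m^{-4/3})(1+\|z_m\|),$$
*then either $\|z_m\|\to\infty$, or $z_m\to z$ with $Az=\bar b$.*

*Proof.* Summation by parts gives $\sum_{n\ge m}\eta_n(b_n-\bar b)=O(m^{-1/3})$. By adding this tail to $z_m$, we may assume $b_m=\bar b$. Apply Lemma 1 with an admissible $\theta\in(-1/6,0)$. Either $\|z_m\|\to\infty$ or $z_m=O(m^{1/6})$.

In the second case, each coordinate in an eigenbasis of $A$ satisfies
$$\zeta_{m+1}=\zeta_m+\eta_m(b-a\zeta_m)+O(m^{-7/6}),$$
where $a$ is the eigenvalue and $b$ is the coordinate of $\bar b$. If $a\ne0$, Lemma 1 with $\theta=0$ shows that $|\zeta_m-b/a|$ tends to $0$ or $\infty$. If $a=0\ne b$, then $|\zeta_m|\to\infty$. If $a=b=0$, then $\zeta_m$ converges. ∎

We say that a run converges *fast* to $q$ if $x_m-q=O(m^{-1/2})$. Let $\mathcal H^k$ denote $k$-dimensional Hausdorff measure.

**Lemma 3.** *Assume (B1) and fix the sequence of orders. Each of the following occurs only for a null set of $w^0$.*

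*(a) The run converges fast to a point of $Z$. Here $Z$ is a given Borel set with $\mathcal H^k(Z)=0$, on which $\nabla^2E$ has exactly $k\ge1$ nonpositive eigenvalues, counted with multiplicity.*

*(b) The run converges to a point $q$, and for some $i$ we have $\nabla\partial_iE(q)\neq0$ and $\partial_iE(x_m)=O(m^{-K})$ for every $K$.*

*Proof.* By (B1) and the inverse function theorem, preimages of null sets under the updates are null. So it suffices to place $x_M$, for some $M$, in one of countably many null sets.

(a) By a countable covering, we may assume that $Z$ lies in a small neighborhood of one of its points $q_0$. Let $\Pi_q$ be the spectral projection for the nonpositive eigenvalues of $\nabla^2E(q)$. Their number is constant on $Z$. So we may assume, for $q\in Z$, that $\|\Pi_q-\Pi_{q_0}\|\le1/2$ and that all positive eigenvalues exceed some $\lambda>0$.

For large $M$, let $S$ be the Borel set of values $x_M$ for which there is $q\in Z$ with $\|x_m-q\|\le m^{-1/3}$ for all $m\ge M$. Take two such runs $x_m,x_m'$, with limits $q,q'$ and with $x_M'-x_M$ in the range of $\Pi_{q_0}$. Put $\delta_m=x_m'-x_m$ and $D=\|q-q'\|\le1$. By (3),
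$$\|\delta_{m+1}-(I-\eta_m\nabla^2E(q))\delta_m\|\le\eta_m\epsilon_m\|\delta_m\|,\qquad \epsilon_m=C(D+m^{-1/3})\le\lambda/4.$$
Let $a_m=\|\Pi_q\delta_m\|$ and $a_m^+=\|(I-\Pi_q)\delta_m\|$. Then $a^+_M\le a_M$, and $a^+_m\le a_m$ implies
$$a^+_{m+1}\le(1-\lambda\eta_m+2\eta_m\epsilon_m)a_m\le(1-2\eta_m\epsilon_m)a_m\le a_{m+1}.$$
Multiplying these inequalities, we obtain
$$c\,m^{-CD}\|\delta_M\|\le a_m\le D+2m^{-1/3}.$$
Choose $m=M+\lceil D^{-3}\rceil$, or let $m\to\infty$ if $D=0$. This gives $\|\delta_M\|\le C\|q-q'\|$, with $C$ independent of the two runs. So each section of $S$ by a $k$-plane parallel to the range of $\Pi_{q_0}$ is a Lipschitz image of a subset of $Z$. These sections are $\mathcal H^k$-null, and $S$ is null by Fubini's theorem.

(b) The run ends in a closed ball $W$, from a countable family, on which some $\partial_l\partial_iE$ does not vanish. Thus $|\{x\in W:|\partial_iE(x)|\le t\}|\le Ct$. For large $m$, an epoch multiplies distances between points of $W$ by at least $1-C\eta_m$.

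For large $M$, let $S$ be the set of values $x_M$ with $x_m\in W$ and $|\partial_iE(x_m)|\le m^{-K}$ for all $m\ge M$. On $S$, the map $x_M\mapsto x_m$ has an inverse with Lipschitz constant $O(m^{L})$, where $L$ does not depend on $K$. Hence $|S|=O(m^{dL-K})$ as $m\to\infty$. Taking $K>dL$ gives $|S|=0$. ∎

Next we describe the limits that remain possible. For nonempty $\Lambda\subset\{1,\dots,d\}$, let
$$y^\Lambda=(\partial_iE)_{i\in\Lambda},\qquad \mathcal M_\Lambda=\{x:y^\Lambda(x)=0,\ \det(\partial_i\partial_lE(x))_{i,l\in\Lambda}\ne0\}.$$
The set $\mathcal M_\Lambda$ is a smooth manifold of dimension $d-|\Lambda|$. Let $\mathcal F_\Lambda$ be the countable family of maps on $\mathcal M_\Lambda$ consisting of $\nabla E$ and all Taylor coefficients in $\eta$, at $\eta=0$, of
$$y^\Lambda\circ T_j^\eta,\qquad \sum_jy^\Lambda\circ T_j^\eta,\qquad y^\Lambda\circ\Phi_\sigma^\eta .$$
A map $F$ on $\mathcal M_\Lambda$ is *flat* at $q$ if $F(p)=O(\|p-q\|^K)$ for every $K$. We call a critical point $q$ *typical* if:

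- $\nabla^2E(q)$ is positive semidefinite, of rank $n\ge1$;
- for some $\Lambda$ with $|\Lambda|=n$, we have $q\in\mathcal M_\Lambda$, and every member of $\mathcal F_\Lambda$ that vanishes at $q$ is flat at $q$.

**Lemma 4.** *Assume (B1) and (B2), and fix the sequence of orders. For almost every $w^0$, a fast limit in $\mathbb D_0$ is typical.*

*Proof.* Let $Z_k$ be the Borel set of nontypical points of $\mathbb D_0$ with exactly $k$ nonpositive Hessian eigenvalues. The set $Z_0$ is empty, because flatness at a zero is automatic on a discrete manifold. By Lemma 3(a), it suffices to show $\mathcal H^k(Z_k)=0$ for $k\ge1$.

Points with zero Hessian have $k=d$ and are covered by (B2). A symmetric matrix of rank $n\ge1$ has a nonsingular principal submatrix of size $n$. So every other point of $Z_k$ lies in some $\mathcal M_\Lambda$ whose dimension is the nullity of the Hessian, which is at most $k$.

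Manifolds of dimension less than $k$ are $\mathcal H^k$-null. If the dimension equals $k$, the Hessian is positive semidefinite, and the point is a nonflat zero of some $F\in\mathcal F_\Lambda$. In a chart, some derivative of a component of $F$, possibly of order zero, then vanishes there and has nonzero gradient. Such points lie in countably many hypersurfaces of $\mathcal M_\Lambda$. ∎

Fix a typical point $q$, and let $H=\nabla^2E(q)$. Multiply $y^\Lambda$ by a constant invertible matrix to get a map $y$ for which $Q=Dy(q)$ has orthonormal rows. These rows span the range of $H$, so $A=QHQ^T$ is positive definite. Let $p(x)$ be the nearest point of $\mathcal M_\Lambda$ to $x$. Then $(p,y)$ are smooth coordinates near $q$, and $\partial x/\partial y=Q^T$ at $q$.

Apply Taylor's formula in the coordinate $y$ to $(y\circ T_j^\eta-y)/\eta$ and to $(y\circ\Phi_\sigma^\eta-y)/\eta$. This gives smooth matrices $B_j$ and $B_\sigma$ with
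$$y(T_j^\eta x)=(I+\eta B_j(x,\eta))\,y(x)+y(T_j^\eta p(x)), \tag{7}$$
$$y(\Phi_\sigma^\eta x)=(I+\eta B_\sigma(x,\eta))\,y(x)+y(\Phi_\sigma^\eta p(x)). \tag{8}$$
The $y$-derivative of $-Dy\,\nabla E$ at $q$ is $-QHQ^T$. Therefore
$$\sum_jB_j(q,0)=B_\sigma(q,0)=-A. \tag{9}$$

The next lemma is the source of the constant $1/2$.

**Lemma 5.** *Let $q$ be typical. Suppose that $y(\Phi_\sigma^\eta q)=\eta^{s+1}b_\sigma+O(\eta^{s+2})$ for all orders $\sigma$, where $s$ is an integer and not all $b_\sigma$ vanish. Then $b_\sigma+b_{\sigma^-}$ does not depend on $\sigma$.*

*Proof.* All iterates of an epoch started at $q$ are $q+O(\eta)$. If every Taylor coefficient of every $y(T_j^\eta q)$ vanished, flatness and (7) would give $y(\Phi^\eta_\sigma q)=O(\eta^K)$ for all $K$. So there is a least order $r\ge1$ at which one of them is nonzero. The coefficients of lower order are flat at $q$. Hence, for $x=q+O(\eta)$,
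$$y(T_j^\eta p(x))=\eta^r\nu_j(x)+\eta^{r+1}\mu_j+O(\eta^{r+2}),$$
where the $\nu_j$ are smooth, the $\mu_j$ are constant, and some $\nu_j(q)\ne0$. Put
$$\nu=\sum_j\nu_j,\qquad c_{ij}=B_j(q,0)\nu_i(q)-D\nu_j(q)\nabla f_i(q).$$
Iterating (7) gives
$$y(\Phi_\sigma^\eta q)=\eta^r\nu(q)+\eta^{r+1}\Big(\sum_j\mu_j+\sum_{i<l}c_{\sigma(i)\sigma(l)}\Big)+O(\eta^{r+2}). \tag{10}$$
If $\nu(q)\ne0$, then $b_\sigma=\nu(q)$ for all $\sigma$, and we are done.

If $\nu(q)=0$, then $\nu$ is flat at $q$, so $D\nu(q)=0$. Moving sample $j$ from the first position to the last changes the bracket in (10) by
$$\sum_i(c_{ij}-c_{ji})=B_j\nu-D\nu_j\nabla E-\Big(\sum_iB_i\Big)\nu_j+D\nu\,\nabla f_j=A\nu_j(q).$$
Here everything is evaluated at $(q,0)$, and we used (9). This change is nonzero for some $j$. So the brackets do not all vanish, and they are the vectors $b_\sigma$. Consequently $b_\sigma+b_{\sigma^-}=2\sum_j\mu_j+\sum_{i\ne j}c_{ij}$. ∎

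**Proof of Theorem 1.** Let $\Gamma$ be the set of orders in use: one order for OGM-F, and all $J!$ for OGM-SS. For OGM-SS the following two properties hold almost surely, by Hoeffding's inequality with the Borel–Cantelli lemma and by the strong law of large numbers.

(R1) Each order occurs $M/J!+O(M^{2/3})$ times in the first $M$ epochs.

(R2) For each $L$, cut the epochs into consecutive blocks of length $L$. Each word of $L$ orders occurs among these blocks with frequency $(J!)^{-L}$.

Fix such a sequence, or the constant sequence for OGM-F. Discard the null sets of Lemmas 3(b) and 4. By Fubini's theorem, it suffices to treat every remaining run that converges to some $q\in\mathbb D$.

*Step 1: reduction to a typical limit.* Let $H=\nabla^2E(q)$. By (3),
$$G_{m+1}=(I-\eta_mH)G_m+o(\eta_m)\|G_m\|+O(\eta_m^2).$$
Apply Lemma 1 with an admissible $\theta\in(1/2,1)$. If $\|G_m\|/\eta_m^\theta\to\infty$, then $\Delta_m<0$ eventually, by (4). Otherwise $G_m=O(m^{-\theta})$. Then $q\in\mathbb D_0$, the convergence is fast by (4), and $q$ is typical.

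*Step 2: local equations.* Put
$$y_m=y(x_m),\quad p_m=p(x_m),\quad \delta_m=y_{m+1}-y_m,\quad \rho_m=\|x_m-q\|+\eta_m=O(m^{-1/2}).$$
Write $\omega_m$ for any quantity that is $O(m^{-K})$ for every $K$. A flat map evaluated at $p_m$ is such a quantity. By (8) and (9),
$$\delta_m=-\eta_mAy_m+y(\Phi^{\eta_m}_{\sigma_m}p_m)+O(\eta_m\rho_m\|y_m\|). \tag{11}$$
The restriction of $\nabla E$ to $\mathcal M_\Lambda$ is flat at $q$. Hence $G_m=O(\|y_m\|)+\omega_m$, and Taylor's formula in $y$ gives
$$E(x_m)=E(q)+\tfrac12y_m^TS(x_m)y_m+\omega_m,$$
where $S$ is smooth and symmetric and $S(q)=A$. Since $x_{m+1}-x_m=O(\eta_m\rho_m)$,
$$\Delta_m=y_m^TA\delta_m+O\big(\rho_m\|y_m\|\|\delta_m\|+\|\delta_m\|^2+\eta_m\rho_m\|y_m\|^2\big)+\omega_m. \tag{12}$$

Suppose first that all Taylor coefficients of $y(\Phi_\sigma^\eta q)$ vanish for all $\sigma\in\Gamma$. Then the middle term of (11) is $\omega_m$, and Lemma 1 applies with every large $\theta$. By Lemma 3(b), the limit cannot be zero for all these $\theta$. So $\|y_m\|/\eta_m^\theta\to\infty$ for some $\theta$. Now (12) gives $\Delta_m=-\eta_my_m^TAy_m(1+o(1))$, which is eventually negative.

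Otherwise, let $s+1$ be the least order of a nonzero coefficient. Let $b_\sigma$, $\sigma\in\Gamma$, be the coefficients of that order, and let $\bar b$ be their mean. We have $s\ge1$, because $y(q)=0$ and $\nabla E(q)=0$. Put $z_m=y_m/\eta_m^s$. The lower coefficients are flat, so (11), (2) and (12) yield
$$\delta_m/\eta_m^{s+1}=b_{\sigma_m}-Az_m+O(\rho_m)(1+\|z_m\|), \tag{13}$$
$$z_{m+1}=z_m+\eta_m\big(b_{\sigma_m}-(A-s\beta I)z_m\big)+O(\eta_m\rho_m)(1+\|z_m\|), \tag{14}$$
$$\Delta_m/\eta_m^{2s+1}=z_m^TA(b_{\sigma_m}-Az_m)+O(\rho_m)(1+\|z_m\|^2). \tag{15}$$
Apply Lemma 2 to (14), using (R1) for OGM-SS. If $\|z_m\|\to\infty$, then (15) is eventually negative. It remains to consider $z_m\to z$ with $Az=\bar b+s\beta z$.

*Step 3: the case $z\ne0$.* By (15),
$$\Delta_m/\eta_m^{2s+1}=z^TA(b_{\sigma_m}-\bar b)-s\beta\,z^TAz+o(1).$$
For OGM-F we have $b_{\sigma_m}=\bar b\ne0$. This forces $z\ne0$ and proves (i). For OGM-SS, Lemma 5 shows that $z^TA(b_\sigma-\bar b)$ changes sign under reversal. So it is positive for at most half of the orders, and only these can raise the error in late epochs. By (R1), (5) follows.

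*Step 4: the case $z=0$.* Now $\bar b=0$, and $b_{\sigma^-}=-b_\sigma$ by Lemma 5. Also $G_m=O(\eta_m)$, so $\rho_m=O(\eta_m)$ by (4) and (2). For each order $\tau$ with $b_\tau\ne0$, put $u^\tau_m=b_\tau^TAz_m/\eta_m$. By (14),
$$u^\tau_{m+1}-u^\tau_m=b_\tau^TAb_{\sigma_m}+o(1). \tag{16}$$
For a large constant $K$, let $X_\tau=\{m:|u_m^\tau|\le K\}$ and $X=\bigcup_\tau X_\tau$.

We claim that for large $m\notin X$,
$$\Delta_m>0\quad\Longrightarrow\quad b_{\sigma_m}\ne0\ \text{ and }\ u_m^{\sigma_m}>K. \tag{17}$$
If $b_{\sigma_m}\ne0$, then (15) is at most $\eta_m(u_m^{\sigma_m}+C)$, which gives (17) for $K>C$. If $b_{\sigma_m}=0$, then (12) and (13) give the finer estimate
$$\Delta_m/\eta_m^{2s+1}=-\|Az_m\|^2+O(\eta_m\|z_m\|+\eta_m^3).$$
An increase then requires $\|z_m\|\le C\eta_m$, which puts $m$ in $X$ when $K$ is large. This proves (17).

Next we show that $X$ has density zero. Fix $\tau$ and $L$. In a block of length $L$, let $Y$ be the number of pairs of indices $i<l$ with
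$$\Big|\sum_{i\le m<l}b_\tau^TAb_{\sigma_m}\Big|\le2K+1.$$
For a uniformly random word, the summands are independent and have mean zero. Their variance is positive, since $b_\tau^TAb_\tau>0$. The central limit theorem therefore gives $\mathbb EY=o(L^2)$. By (16), any two elements of $X_\tau$ in a late block form such a pair. So the block contains at most $1+\sqrt{2Y}$ elements of $X_\tau$. By (R2), the upper density of $X_\tau$ is at most $(1+\sqrt{2\mathbb EY})/L$, which tends to $0$ as $L\to\infty$.

Fix $L$ again. The blocks meeting $X$ have density zero. The increments (16) are bounded, so for $K$ large no $u^\tau_m$ changes sign within a late block that avoids $X$. Moreover $u^{\tau^-}_m=-u^\tau_m$. By (17), the increases in such a block use only orders from one set $\Sigma$ with $|\Sigma|\le J!/2$. For a uniformly random word,
$$\mathbb E\max_{|\Sigma|\le J!/2}\#\{m<L:\sigma_m\in\Sigma\}\le L/2+J!\sqrt L,$$
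because the count of each order has mean $L/J!$ and variance at most $L$. By (R2), $\limsup U_M/M\le1/2+J!/\sqrt L$. Letting $L\to\infty$ completes the proof. ∎

**Proof of Corollary 1.** Since $E$ is analytic and nonconstant, (B2) holds with $\mathbb D=\mathbb R^d$. Since $f_j$ is bounded, $f_j(w)-\|w\|^2/(4\eta)$ attains a maximum, and there $I-\eta\nabla^2f_j\succeq I/2$. So the analytic function $\det(I-\eta\nabla^2f_j)$ is not identically zero, and (B1) holds.

It remains to show that (A2) implies convergence. The vectors $w_k^i-w_k^0$ lie in the span of the inputs, so the run is bounded. Put $V_m=E(x_m)+K\eta_m^2$. Since $\eta_m^2-\eta_{m+1}^2\sim2\beta\eta_m^3$, (4) gives, for large $K$ and $m$,
$$V_m-V_{m+1}\ge c\eta_m(\|G_m\|+\eta_m)^2.$$
Thus $V_m$ decreases to a limit $E^*$. The Łojasiewicz inequality (see [3]) provides $\theta\in[1/2,1)$ such that $|E-E^*|^\theta\le C\|\nabla E\|$ at all points of a given compact set where $|E-E^*|$ is small. Hence $(V_m-E^*)^\theta\le C(\|G_m\|+\eta_m)$. By concavity and (4),
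$$(V_m-E^*)^{1-\theta}-(V_{m+1}-E^*)^{1-\theta}\ge c\|x_{m+1}-x_m\|.$$
Summing over $m$ proves convergence. ∎

## 5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** All samples have the input $\xi=(a,-1)$. Put
$$Y(w)=g\Big(\prod_k(w_k\cdot\xi)\Big),\qquad\lambda=J\|\nabla Y\|^2,\qquad \mu=-\tfrac12\nabla Y^T\,\nabla^2Y\,\nabla Y.$$
The function $\gamma(\tau)=g(\tau^N)$ is bounded and nonconstant on $(0,\infty)$, so $\gamma''(\tau)\ne0$ for some $\tau>0$. Let $\bar w_k=\tau\xi/\|\xi\|^2$ for all $k$. Then $\nabla Y(\bar w)$ is a positive multiple of $\bar w$, so $\mu(\bar w)$ is a nonzero multiple of $\gamma''(\tau)$. Also
$$\lambda(\bar w)=JN\|\xi\|^2\tau^{2N-2}g'(\tau^N)^2.$$
Choose $a$ so that $\lambda(\bar w)>3\beta$. Then choose a closed ball $W$ about $\bar w$ on which $\lambda\ge3\beta$ and $\mu\ne0$.

Take a unit vector $r\in\mathbb R^J$ with $\sum_jr_j=0$ such that
$$R_\sigma=\sum_i(J-i)\,r_{\sigma(i)}\ne0\quad\text{for every }\sigma.$$
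This excludes only finitely many proper subspaces of the hyperplane $\sum_j r_j=0$. Note that $R_{\sigma^-}=-R_\sigma$. The targets are $O^j=Y(\bar w)-\delta r_j$, with $\delta>0$ small.

Put $e=Y-Y(\bar w)$. Then $f_j=\frac12(e+\delta r_j)^2$ and $E=\frac J2e^2+\frac12\delta^2$. In (3) we have
$$v_\sigma=\delta R_\sigma\|\nabla Y\|^2\nabla Y-\tfrac12\delta^2\,\nabla^2Y\,\nabla Y+O(|e|).$$
Write $e_m=e(x_m)$ and $b_\sigma=\delta R_\sigma\|\nabla Y\|^4+\delta^2\mu$. Uniformly for $x_m\in W$ and $\delta\le1$,
$$e_{m+1}=(1-\eta_m\lambda(x_m))e_m+\eta_m^2b_{\sigma_m}(x_m)+O(\eta_m^2|e_m|+\eta_m^3). \tag{18}$$

Let $z_m=e_m/\eta_m$, and recall that $\eta_m<1/(\beta m)$. For a large $M$ independent of $\eta_0$ and $\delta$, (18) gives
$$|z_{m+1}|\le(1-\beta\eta_m)|z_m|+C\eta_m\qquad(m\ge M,\ x_m\in W).$$
So $|z_m|\le\max(|z_M|,C/\beta)$ as long as the run stays in $W$. By (3) and (2), the sum of $\|x_{m+1}-x_m\|$ over this period is at most $C(|e_M|+\eta_M)$. If $M$ is large and $x_M$ is close enough to $\bar w$, the sequence $x_m$ therefore stays in $W$ for all $m\ge M$.

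When $\delta=0$ and $w^0=\bar w$, the run is constant. By uniform continuity, $x_M$ is as close to $\bar w$ as required if $\delta$ is small and $w^0$ lies in a small ball $\mathbb B$ about $\bar w$. This holds simultaneously for all $\eta_0\le\bar\eta$ and all orders. Each such run has bounded $z_m$ and satisfies $x_m-q=O(1/m)$, where $q\in W$ and $e(q)=0$. So $q$ is a global minimizer, and (A2) holds. Condition (A1) is clear.

From now on we evaluate $\lambda$, $\mu$, $b_\sigma$ and $\nabla Y$ at $q$. Equation (18) becomes
$$z_{m+1}=z_m+\eta_m\big(b_{\sigma_m}-(\lambda-\beta)z_m\big)+O(m^{-2}).$$
By Lemma 2, $z_m\to z=\bar b/(\lambda-\beta)$. Here $\bar b=b_\sigma$ for OGM-F. For OGM-SS the limit holds almost surely, with $\bar b=\delta^2\mu$. Since $\Delta_m=\frac J2(e_{m+1}+e_m)(e_{m+1}-e_m)$,
$$\Delta_m/\eta_m^3=Jz\,(b_{\sigma_m}-\bar b-\beta z)+o(1).$$

Take $\delta$ small, uniformly over $q\in W$. For OGM-F we have $z\ne0$, and the right side tends to $-J\beta z^2<0$. For OGM-SS we have $0\ne z=O(\delta^2)$, while $b_\sigma-\bar b=\delta R_\sigma\|\nabla Y\|^4$ has exact order $\delta$. So the right side eventually stays away from zero and has the sign of $\mu R_{\sigma_m}$. This sign is positive for exactly half of the orders, and the strong law finishes the proof. ∎

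**Proof of Theorem 3.** We first make $E$ locally constant while every order moves the weights in a common direction. We then tilt $E$ against this motion, with a slope that vanishes on a nowhere dense set of large measure.

*Step 1: a drift common to all orders.* Let $c_j=(-1)^j\binom{J-1}{j-1}$ and $\pi_j(w)=c_jt_j(w)^2$. As a function of $j$, $t_j(w)^2$ is a polynomial of degree at most $2N=J-2$. Its difference of order $J-1$ vanishes, so $\sum_j\pi_j\equiv0$.

Let $v_\sigma$ be the vector in (3) for the functions $\pi_j$. These are homogeneous of degree $2N$, so Euler's identity gives
$$w\cdot v_\sigma=(2N-1)\sum_{i<l}\nabla\pi_{\sigma(l)}\cdot\nabla\pi_{\sigma(i)}=-\frac{2N-1}2\sum_j\|\nabla\pi_j\|^2.$$
Take $\bar w_k=(1,-1)$ for all $k$. Then $\bar t_j=t_j(\bar w)=(j+1)^N$ and $\nabla t_1(\bar w)=2^{N-1}\bar w$. So there is a closed ball $W$ about $\bar w$ on which, for all $\sigma$ and $j$,
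$$\nabla t_1\cdot v_\sigma\le-c,\qquad \partial t_1/\partial w_{11}\ge c,\qquad |t_j-\bar t_j|<\varepsilon/4. \tag{19}$$
Let $\mathbb B$ be the concentric ball of half the radius.

*Step 2: the activation.* Let $\ell$ be the logistic function. Let $h\in C^\infty(\mathbb R)$ satisfy $0\le h\le1$ and $|h''|\le1$. It will be chosen last, and all constants below are independent of it. For small $\kappa>0$, put
$$\psi_j(t)=\tfrac12(O^j-\ell(\bar t_j))^2+\kappa c_j(t^2-\bar t_j^2)-\kappa\,\mathbf 1_{\{j=1\}}\int_{\bar t_1}^th(u)\,du.$$
For $|t-\bar t_j|\le\varepsilon/4$, define $g=\sqrt{2\psi_j}$ if $j$ is even, and $g=1-\sqrt{2\psi_j}$ if $j$ is odd. On these intervals $g_j=\psi_j$ and $g'>0$.

For small $\kappa$, these values of $g$ lie strictly between $\ell(\bar t_j-\varepsilon/3)$ and $\ell(\bar t_j+\varepsilon/3)$. So $g$ extends to a smooth function with $g'>0$ that equals $\ell$ outside the disjoint intervals $|t-\bar t_j|<\varepsilon/3$. Then $|g-\ell|\le\varepsilon$, and (A1) holds. On $W$,
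$$E(w)=\text{const}-\kappa\int_{\bar t_1}^{t_1(w)}h(u)\,du. \tag{20}$$
With $\alpha_m=\kappa\eta_m$, the update for sample $j$ on $W$ is
$$w\mapsto w-\alpha_m\nabla\pi_j(w)+\mathbf 1_{\{j=1\}}\,\alpha_mh(t_1(w))\nabla t_1(w). \tag{21}$$

*Step 3: a truncated iteration.* In (21), replace $h$ by $h_m=\min(h,\alpha_m^2)$. Since $h\ge0$ and $|h''|\le1$, we have $h'^2\le2h$. So $h_m$ has Lipschitz constant at most $\sqrt2\,\alpha_m$. On bounded sets, the last term of the truncated update therefore has size $O(\alpha_m^3)$ and Lipschitz constant $O(\alpha_m^2)$.

By (3) and $\sum_j\pi_j=0$, the truncated epoch map $\widetilde\Phi_m$ satisfies, on $W$,
$$\widetilde\Phi_m(x)=x+\alpha_m^2v_{\sigma_m}(x)+O(\alpha_m^3),\qquad \operatorname{Lip}(\widetilde\Phi_m-\mathrm{id})\le C\alpha_m^2.$$
By (2), $\sum_{n\ge m}\alpha_n^2\le\alpha_m$ once $\kappa(\bar\eta+1/\beta)\le1$. Hence we can fix $\kappa$ so small that the following hold for all $h$, all $\eta_0\le\bar\eta$ and all sequences of orders.

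- Every truncated run from $\mathbb B$, including its inner iterates, stays in $W$ and converges to a limit $\Psi(w^0)$.
- Every iterate $w$ of epoch $m$ satisfies $|t_1(w)-t_1(\Psi(w^0))|\le C_1\alpha_m$, with a constant $C_1\ge1$.
- The value of $t_1$ strictly decreases over every epoch, by (19).
- For $x,x'\in\mathbb B$, $\|\Psi(x)-\Psi(x')\|\ge\prod_m(1-C\alpha_m^2)\,\|x-x'\|\ge\frac12\|x-x'\|$.

By the last property and the second inequality in (19), every open $\Omega\subset\mathbb R$ satisfies
$$|\{w^0\in\mathbb B:t_1(\Psi(w^0))\in\Omega\}|\le2^d\,|\{w\in W:t_1(w)\in\Omega\}|\le C_2|\Omega|. \tag{22}$$

*Step 4: the choice of $h$.* Take a dense open set $\Omega$ with $C_2|\Omega|\le\varepsilon|\mathbb B|$. By summing bump functions with rapidly decreasing weights, choose $h$ with $\{h>0\}=\Omega$ and $|h''|\le C_1^{-2}$.

Suppose that $t^*=t_1(\Psi(w^0))\notin\Omega$. Then $h(t^*)=h'(t^*)=0$, so $h(t_1(w))\le\alpha_m^2$ at every iterate of epoch $m$. The truncation thus never acts, and the truncated run is the true run. It converges and satisfies (A2).

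Since $\Omega$ is dense, (20) is a strictly decreasing function of $t_1$. As $t_1$ strictly decreases over every epoch, $\Delta_m>0$ for all $m\ge0$. By (22), the excluded initial weights have measure at most $\varepsilon|\mathbb B|$. ∎
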